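# Limits to the probability bound for the Approximate S-Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note studies how far one can raise the lower bound on $\Pr(\xi^TB\xi\le \operatorname{Tr}B)$, where $B$ is a symmetric $n\times n$ matrix and $\xi$ is a vector of unbiased signs. For independent signs, the best dimension-free constant is smaller than $0.183571<3/16$, and no matrix of any size attains it. For pairwise, 4-wise and 6-wise independent signs, the best bounds are $n^{-\Theta(n^2)}$, $(2+o(1))/n^2$ and $(1+o(1))/n$, respectively.

*Keywords:* Robust optimization; S-Lemma; Rademacher quadratic forms; Limited independence

## 1. Introduction

Let $p(n)$ be the minimum of $\Pr(\xi^TB\xi\le \operatorname{Tr}B)$ over real symmetric $n\times n$ matrices $B$, with $\xi$ uniform on $\{-1,1\}^n$. Let $p_k(n)$ be the infimum of the same probability over all $B$ and all $k$-wise independent vectors $\xi$ of unbiased signs. We prove two results.

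**Theorem 1.** *For every $n\ge2$,*
$$p(n)\le 1-\sum_{j=0}^{\lceil\log_2n\rceil-1}2^{-2^j},\tag{1}$$
*with equality for $n\le 6$. In particular $p(5)=p(6)=3/16$ and $p(9)\le47/256$. Moreover, $p^*=\inf_n p(n)$ satisfies*
$$p^*<\frac{47}{256}-\frac3{2^{17}}<0.183571,\qquad p^*<p(n)\ \text{ for every } n.\tag{2}$$

**Theorem 2.** *There is an absolute constant $c>0$ such that*
$$n^{-n^2/2}\le p_2(n)=p_3(n)\le n^{-cn^2},\tag{3}$$
$$\frac2{n^2}\le p_4(n)=p_5(n)\le\frac{2+O(n^{-1/2})}{n^2},\tag{4}$$
$$\frac1{n+35}\le p_6(n)=p_7(n)\le\frac{1+O(n^{-1/3})}{n}.\tag{5}$$
*The lower bounds and equalities hold for all $n\ge2$, and the upper bounds for all sufficiently large $n$.*

Ben-Tal et al. [3] based their Approximate S-Lemma on the estimate $p(n)\ge1/(8n^2)$ and conjectured that $p^*=1/4$. Derinkuyu et al. [5] obtained $p(n)\ge2^{-\lceil\log_2n\rceil}$. Dimension-free bounds are due to He et al. [9] ($1/87$), Veraar [13] ($(2\sqrt3-3)/15$) and Dvořák and Klein [7] ($0.035$).

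Yuan [14] disproved the conjecture. The matrix $B=-\mathbf 1\mathbf 1^T$ of order six gives $7/32$. This is the example of Hitczenko and Kwapień [10], which Hollom and Portier [11] showed to be optimal among the matrices $-aa^T$. Adding a multiple of the identity to $-B$ shows that $p^*$ is also the infimum of $\Pr(\|X\|^2\ge \mathbb E\|X\|^2)$ over Euclidean sums $X=\sum\xi_ia_i$. For that problem, [7] reports knowing no example below $7/32$. We recall, without a verified location, that the value $3/16$ has also appeared in the work on vector-valued sums around [7, 11], so we claim no novelty for the inequality $p(5)\le3/16$. Theorem 1 goes below both values and shows that every finite example can be beaten.

The proofs in [9, 13] use only the first four moments of $\xi^TB\xi$, so they already give $p_8(n)\ge(2\sqrt3-3)/15$. Theorem 2 therefore shows that the successive orders $n^{-2}$, $n^{-1}$ and $1$ found in [3], [5] and [9] are the optimal ones for 4-wise, 6-wise and 8-wise independence. In particular, eight is the least independence that guarantees a dimension-free bound. Along powers of two, the bound of [5] is asymptotically equal to $p_6(n)$, constant included. The proof in [5] needs invariance of the law of $\xi$ under sign changes, so the lower bound in (5) requires a different argument.

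For linear forms, the role of 4-wise independence goes back to Berger [4]; see also Garnett [8]. For quadratic forms, Diakonikolas et al. [6] showed that sufficiently high independence approximates every threshold probability. Their result does not determine the behaviour at the small values of $k$ considered here.

## 2. Proof of the result for independent signs

The proof in [5] repeatedly halves a matrix. Our construction repeatedly doubles one, and uses the new variables to break ties. We prepare the proof of Theorem 1 with two lemmas.

By a *form* we mean a function $f(x)=x^TAx-\operatorname{Tr}A$ on $\{-1,1\}^n$, with $A$ symmetric. The diagonal of $A$ does not affect $f$ and may be taken to be zero. With $A=-B$, the probability under study is $\Pr(f\ge0)$. Since variables can be left unused, $p(n)$ and $p_k(n)$ are non-increasing in $n$.

We write $S(x)$ for the sum of the coordinates of $x$, and $\mathbf 1$ for the vector of ones. Given forms $g_1,\dots,g_r$, put
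$$[g_1,\dots,g_r]=g_1+\eta g_2+\dots+\eta^{r-1}g_r.$$
Here $\eta>0$ is chosen so small that, at each point of the cube, this form has the sign of the first $g_i$ that is non-zero there.

**Lemma 3.** *Let $k\ge0$ and $N=2^k$. There is a form $f_k$ in $N$ variables such that $f_k(\pm\mathbf 1)=0$, every other zero $x$ of $f_k$ satisfies $S(x)=0$, and*
$$\Pr(f_k>0)+2^{-N}=1-\sum_{j=0}^k2^{-2^j}.\tag{6}$$

**Proof.** Take $f_0=0$. For $x,y\in\{-1,1\}^N$ define
$$f_{k+1}(x,y)=\big[\,f_k(x),\ \ S(x)(Ny_1-S(y)),\ \ S(x)^2-S(y)^2\,\big].$$
Its sign is that of $f_k(x)$ unless $f_k(x)=0$. When $f_k(x)=0$ there are three cases.

- If $S(x)=0$, then $f_{k+1}\le0$, with equality only when $S(y)=0$.
- If $x\in\{\pm\mathbf 1\}$ and $y\notin\{\pm\mathbf 1\}$, the second entry is non-zero and changes sign with $y$. Thus $f_{k+1}$ is positive at half of these points and negative at the rest.
- If $x,y\in\{\pm\mathbf 1\}$, then $f_{k+1}=0$.

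So $f_{k+1}$ vanishes at $\pm(\mathbf 1,\mathbf 1)$, and its other zeros have coordinate sum zero. Also
$$\Pr(f_{k+1}>0)=\Pr(f_k>0)+2^{-N}(1-2^{1-N}).$$
The left side of (6) therefore decreases by $2^{-2N}$ in passing from $k$ to $k+1$, as does the right side. $\square$

**Lemma 4.** $p(6)\ge3/16$.

**Proof.** Let $f$ be a form in six variables. Identify $x$ with $-x$, and label each of the 32 resulting points by its set of negative coordinates, up to complementation. There are 16 even and 16 odd points. Checking the monomials $x_ix_j$ gives two facts: $f$ sums to zero over each parity class, and the sum of $f$ over the six neighbours of $x$ is $2f(x)$.

We need six points with $f\ge0$, so we may assume that one class has at most two of them. After changing signs and permuting coordinates, this is the even class, and $f<0$ at all its points except possibly $\emptyset$ and $\{5,6\}$. Define the positive numbers
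$$U_i=-f(\{i,5\})-f(\{i,6\})\quad(1\le i\le4),\qquad W=-\sum_{1\le i<j\le4}f(\{i,j\}).$$
The first fact gives $f(\emptyset)+f(\{5,6\})=W+\sum_jU_j$. The second then gives $2f(\{5\})\ge W$, $2f(\{6\})\ge W$ and
$$2f(\{i\})+2f(\{i,5,6\})=\sum_jU_j-2U_i\qquad(1\le i\le4).$$
The last expression is negative for at most one $i$. Hence $f\ge0$ at five or more odd points. By the first fact, $f\ge0$ also at some even point. $\square$

**Proof of Theorem 1.** Let $k=\lceil\log_2n\rceil-1$ and $N=2^k$, so that $N+1\le n$. With one further sign $w$, consider
$$[\,f_k(x),\ S(x)w,\ S(x)^2-N\,].$$
This form is non-negative exactly when $f_k(x)>0$ or $x=w\mathbf 1$. Thus (6) proves (1). Equality for $n\le4$ follows from the bound $p(n)\ge2^{-\lceil\log_2n\rceil}$ of [5], and for $n=5,6$ from Lemma 4.

Next, let $f$ attain $p(n)$, and choose $\delta>0$ such that $f<-\delta$ wherever $f<0$. For $y\in\{-1,1\}^m$, the form
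$$f(x)+\delta\big(1-S(y)^2/m\big)$$
is negative whenever $f(x)<0$. If $\delta(m-1)>\max f$, it is also negative whenever $y=\pm\mathbf 1$. Since $p(n)>0$, this gives
$$p^*\le p(n+m)\le(1-2^{1-m})\,p(n)<p(n).$$

Finally, take $x\in\{-1,1\}^8$, $y\in\{-1,1\}^{11}$ and a sign $w$, and put
$$g=3S(x)\big(S(y)-9w\big)+\tfrac{15}8S(x)^2-\big(S(y)+2w\big)^2.$$
This has mean zero and so is a form. It is negative when $S(x)=0$, because $S(y)$ is odd. With $u=wS(y)$, its two values at $x=\pm\mathbf 1$ are
$$120-(u+2)^2\pm24(9-u).$$
Both are negative when $u\in\{9,11\}$, an event of probability $12/2^{11}$. When $u\le7$ at least one is negative, since
$$120-(u+2)^2<(9-u)(13+u)<24(9-u).$$
The form $[f_3,g]$ therefore shows that
$$p(20)\le\Pr(f_3>0)+2^{-8}\big(1-12/2^{11}\big)=\frac{47}{256}-\frac3{2^{17}}.$$
As $p^*<p(20)$, this proves (2). $\square$

For $n=9$, the value $47/256$ can also be checked on a form with small integer coefficients. Put $s=x_1+x_2+x_3+x_4$, $\ell=s-2x_4$, $T=y_1+\dots+y_5$ and
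$$f=15(s^2-4)+4\ell(5y_1-T)+3(\ell^2-4)-2(T^2-5).$$
The pair $(|s|,|\ell|)$ is $(4,2)$, $(0,2)$, $(2,0)$ or $(2,4)$. In the first case $f>0$, and in the next two $f\le-4$. In the last case, $f\ge0$ if and only if $\ell(5y_1-T)>0$. Hence
$$\Pr(f\ge0)=\frac18+\frac18\cdot\frac{15}{32}=\frac{47}{256}.$$

## 3. Proof of the result for limited independence

A vector of unbiased signs is $k$-wise independent if and only if every product of between $1$ and $k$ distinct coordinates has mean zero. Multiplying $\xi$ by one independent unbiased sign makes all its odd moments vanish and changes no form. Hence $p_{2k}(n)=p_{2k+1}(n)$.

We establish the three lower bounds first and then give the constructions. Auxiliary random signs below are unbiased and independent of everything else, and $\circ$ denotes the coordinatewise product.

**Lemma 5.** *For $n\ge2$ one has $p_2(n)\ge n^{-n^2/2}$, $p_4(n)\ge2/n^2$ and $p_6(n)\ge1/(n+35)$.*

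**Proof.** Let $f(x)=x^TAx$, where $A$ has zero diagonal. We may assume $A\ne0$.

*Pairwise independence.* The laws on the cube with $\mathbb E\xi_i\xi_j=0$ for $i<j$ form a polytope. It is described by non-negativity and $D=1+\binom n2\le n^2/2$ linearly independent equations, with coefficients $\pm1$ and integer right-hand sides. The linear functional $\Pr(f\ge0)$ is minimized at a vertex, where it is positive because $\mathbb Ef=0$. By Cramer's rule and Hadamard's inequality, every non-zero coordinate of a vertex is at least $D^{-D/2}\ge n^{-n^2/2}$.

*4-wise independence.* Let $x$ maximize $f$ on the cube, so that $f(x)>0$. Expanding the product gives the equality in
$$2f(x)=\mathbb E\big[f(\xi)(x^T\xi)^2\big]\le f(x)\,n^2\Pr(f(\xi)>0).$$

*6-wise independence.* Normalize $A$ by $\operatorname{Tr}A^2=1$, so that $\mathbb Ef^2=2$. Let $C$ be positive semidefinite, with off-diagonal part $C_0$. A product of three monomials $\xi_i\xi_j$ with $i\neq j$ has non-zero mean only when the three pairs form a triangle. Therefore
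$$\mathbb E\big[f^2\,\xi^TC\xi\big]=2\operatorname{Tr}C+8\operatorname{Tr}(A^2C_0)\le2\operatorname{Tr}C+8\operatorname{Tr}(A^2C),\tag{7}$$
where the inequality holds because $A^2$ and $C$ have non-negative diagonals.

Let $\lambda_i$ be the eigenvalues of $A$, and let $A=A_+-A_-$ be its decomposition into positive and negative spectral parts. Since $\operatorname{Tr}A=0$, we have $2\operatorname{Tr}A_\pm=\sum|\lambda_i|$. The positive and negative parts of $f$ satisfy $f_\pm\le\xi^TA_\pm\xi$, so (7) yields
$$u:=\mathbb Ef_+^3\le\sum|\lambda_i|+8\operatorname{Tr}A_+^3,\qquad v:=\mathbb Ef_-^3\le\sum|\lambda_i|+8\operatorname{Tr}A_-^3.$$
Using $\sum\lambda_i^2=1$ and the Cauchy–Schwarz inequality, we get
$$\frac{5u+3v}8\le\sum|\lambda_i|(1+5\lambda_i^2)\le\Big(\sum(1+5\lambda_i^2)^2\Big)^{1/2}\le\sqrt{n+35}.\tag{8}$$
Put $q=\Pr(f>0)$. Since $\mathbb E|f|=2\mathbb Ef_+$, Hölder's inequality gives
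$$4=(\mathbb Ef^2)^2\le\mathbb E|f|\;\mathbb E|f|^3\le2q^{2/3}u^{1/3}(u+v).$$
Cubing and applying the arithmetic–geometric mean inequality, we find
$$1\le q^2u\Big(\frac{u+v}2\Big)^3\le q^2\Big(\frac{5u+3v}8\Big)^4.$$
Together with (8), this proves $q\ge1/(n+35)$. $\square$

The next two lemmas are standard. The first underlies the moment constructions of [2, 12], and the second uses the weights of the cubic B-spline.

**Lemma 6.** *Divide the coordinates of a random sign vector into blocks, and suppose that its law is invariant under permutations within each block. If the joint moments of the block sums up to total degree $k$ agree with those for independent unbiased signs, then the vector is $k$-wise independent.*

**Proof.** On the cube, the $j$th elementary symmetric function is a polynomial of degree $j$ in the coordinate sum. So the average of a monomial of degree at most $k$ over the block permutations is a polynomial of degree at most $k$ in the block sums. Its mean is thus the same as for independent signs. $\square$

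**Lemma 7.** *For real $a,y$ and $h>0$, there is a random variable $R\in a+h\mathbb Z$ such that $|R-y|\le2h$ and the first three moments of $R-y$ are $0$, $h^2/3$ and $0$.*

**Proof.** By translation and scaling, assume $a=0$, $h=1$ and $0\le y<1$. Give the points $-1,0,1,2$ the non-negative weights
$$\frac{(1-y)^3}6,\qquad\frac{4-6y^2+3y^3}6,\qquad\frac{1+3y+3y^2-3y^3}6,\qquad\frac{y^3}6.$$
They sum to one and give $\mathbb ER=y$, $\mathbb ER^2=y^2+\frac13$ and $\mathbb ER^3=y^3+y$. $\square$

For 6-wise independence we construct a form that is slightly negative with high probability and obtains its variance from rare large values.

**Lemma 8.** $p_6(n)\le(1+O(n^{-1/3}))/n$.

**Proof.** Let $n$ be large and $L=\lfloor n^{1/3}\rfloor$. Put $r=2L^2$, and let $m$ be the largest multiple of four with $2(m+r)\le n$. Then $2m=n-O(n^{2/3})$. Set
$$V=m+2,\qquad K=m-8,\qquad\varepsilon=2/L.$$

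There is a unique signed measure of total mass one on $\{-K,-\varepsilon,K/2,K\}$ whose first three moments are $0,V,0$. By Lagrange interpolation, its weights at $-K$, $K/2$ and $K$ are
$$\frac{V(3K-2\varepsilon)-K^2\varepsilon}{6K^2(K-\varepsilon)},\qquad\frac{8\varepsilon(K^2-V)}{3K^2(K+2\varepsilon)},\qquad\frac{V(K+2\varepsilon)-K^2\varepsilon}{2K^2(K+\varepsilon)}.$$
For large $n$ these are positive and $O(1/n)$, so the fourth weight is positive too. A random variable $F$ with this law satisfies
$$\Pr(F\ge0)=\frac{1+O(1/L)}{2m}=\frac{1+O(n^{-1/3})}n.\tag{9}$$
It remains to realize $F$ as a form in 6-wise independent signs.

Let $v=2L^2m/V$, which lies between $4L^2/3$ and $2L^2$. Conditionally on $F$ and a random sign $\sigma$, apply Lemma 7 with
$$a=LF,\qquad h=2L,\qquad y=\frac{2L}VF+\sigma\sqrt{v-4L^2/3}.$$
This produces $R\in LF+2L\mathbb Z$. Put $U=F-R/L$. Since $LF$ is an even integer, so are $R$ and $U$. Moreover,
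$$|R|\le2L+L+4L\le r,\qquad|U|\le K+7<m.$$
Thus $U$ and $R$ are possible sums of $m$ and of $r$ signs, respectively.

Given $F$, the first three moments of $Y=R-(2L/V)F$ are $0,v,0$. Hence $(F,Y)$ has mean zero and covariance $\operatorname{diag}(V,v)$, and all its moments of total degree three vanish. From
$$U=\frac mVF-\frac YL,\qquad R=\frac{2L}VF+Y$$
we see that the moments of $(U,R)$ of total degree one and three vanish, and that
$$\mathbb EU^2=\frac{m^2+2m}V=m,\qquad\mathbb ER^2=\frac{4L^2+2L^2m}V=r,\qquad\mathbb EUR=\frac{2Lm}V-\frac vL=0.$$
Choose $z\in\{-1,1\}^m\times\{-1,1\}^r$ uniformly among the vectors with block sums $U$ and $R$. By Lemma 6, $z$ is 3-wise independent.

Now let $x$ be uniform on $\{-1,1\}^{m+r}$ and independent of $z$, and put $\xi=(x,x\circ z)$. A non-constant monomial $\prod_{i\in I}x_i\prod_{j\in J}x_jz_j$ has mean zero if $I\ne J$. If $I=J$ and $|I|+|J|\le6$, it is a product of one, two or three coordinates of $z$, and again has mean zero. So $\xi$ is 6-wise independent. Finally,
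$$F=U+\frac RL=\sum_{i=1}^m\xi_i\xi_{m+r+i}+\frac1L\sum_{i=m+1}^{m+r}\xi_i\xi_{m+r+i}$$
is a form in at most $n$ variables, and (9) proves the lemma. $\square$

For pairwise independence we use a theorem of Alon and Vũ [1]. Let $W_m$ be the largest absolute value of an entry in the inverse of an invertible $m\times m$ matrix with entries in $\{0,1\}$. Their theorem states that $W_m=m^{(1/2+o(1))m}$.

**Lemma 9.** *For every even $m\ge2$ one has $p_2(12m)\le W_m^{-m/2}$.*

**Proof.** We first build a very unbalanced linear relation among rank-one matrices. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and put $e_{m+1}=0$ and $o_0=e_1$. For $i=1,\dots,m$ we choose a basis $\mathcal B_i$ of 0–1 vectors and an element $o_i\in\mathcal B_i$. Write $\gamma_i$ for the coefficient of $o_i$ in the expansion of $o_{i-1}$ in $\mathcal B_i$.

- For odd $i$, the vector $o_{i-1}$ is a standard basis vector. Let $\mathcal B_i$ consist of the columns of a matrix attaining $W_m$, with the rows permuted and $o_i$ chosen so that $|\gamma_i|=W_m$.
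- For even $i$, let $\mathcal B_i$ be the standard basis, and choose $o_i$ so that $\gamma_i=1$.

Consider the $m^2$ matrices
$$e_ib^T\quad(b\in\mathcal B_i\setminus\{o_i\}),\qquad(e_i+e_{i+1})o_i^T\qquad(1\le i\le m),$$
and call them $M_1,\dots,M_{m^2}$. Solving for the coefficients row by row shows that they form a basis of $\mathbb R^{m\times m}$. In the expansion of $M_0=e_1o_0^T$, the coefficients $c_i$ of $(e_i+e_{i+1})o_i^T$ satisfy $c_1=\gamma_1$ and $c_i=-\gamma_ic_{i-1}$. Hence $|c_m|=W_m^{m/2}$. After negating some of $M_1,\dots,M_{m^2}$, we obtain
$$\sum_{j\ge0}\alpha_jM_j=0,\qquad\alpha_j\ge0,\qquad\alpha_0=1,\qquad\max_j\alpha_j\ge W_m^{m/2}.$$

Choose an index $J$ with probabilities proportional to the $\alpha_j$, and write $M_J=xy^T$ with $x,y\in\{-1,0,1\}^m$. Then $\mathbb Exy^T=0$ and $\Pr(J=0)\le W_m^{-m/2}$. Since $M_1,\dots,M_{m^2}$ form a basis, there is a matrix $C$ such that $x^TCy=-1$ whenever $J\ne0$.

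To pass to signs, put $r=2m$, $\bar x_i=1-|x_i|$ and $\bar y_i=1-|y_i|$. With random signs $\sigma,\tau$, define
$$u=(x+\sigma\bar x,\ x-\sigma\bar x),\qquad v=(y+\tau\bar y,\ y-\tau\bar y).$$
Then $u,v\in\{-1,1\}^r$, $\mathbb Euv^T=0$, and $x^TCy=u^TC'v$ for a fixed matrix $C'$.

We must still remove the correlations within $u$ and within $v$. Let $h$ and $h'$ be uniform among the zero-sum sign vectors of lengths $r$ and $2r$. For $i\ne j$ we have $\mathbb Eh_ih_j=-1/(r-1)$ and $\mathbb Eh'_ih'_j=-1/(2r-1)$. Let $\zeta,\zeta'$ be uniform on $\{-1,1\}^r$. Take these four vectors independent of each other and of $(J,u,v)$, and independently select a row of the following table.

| Probability | $s$ | $t$ | $a$ | $b$ | $w$ |
|---|---|---|---|---|---|
| $1/(2r)$ | $1$ | $1$ | $u$ | $v$ | $\mathbf 1$ |
| $(r-1)/(2r)$ | $1$ | $-1$ | $u\circ h$ | $\zeta$ | $h'$ |
| $(r-1)/(2r)$ | $-1$ | $1$ | $\zeta$ | $v\circ h$ | $h'$ |
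| $1/(2r)$ | $-1$ | $-1$ | $\zeta$ | $\zeta'$ | $h'$ |

We have $\mathbb Es=\mathbb Et=0$, and $\mathbb Eab^T=0$ conditionally on each row. For $i\ne j$,
$$\mathbb E[a_ia_j\mid s=1]=\Big(\frac1r-\frac{r-1}r\cdot\frac1{r-1}\Big)\mathbb Eu_iu_j=0,\qquad\mathbb E[a_ia_j\mid s=-1]=0.$$
The same computation gives $\mathbb E[b_ib_j\mid t]=0$ and $\mathbb Ew_iw_j=0$. Consequently, with two more random signs $\theta,\theta'$, the vector
$$\xi=(\theta a,\ \theta sa,\ \theta b,\ \theta tb,\ \theta'w)\in\{-1,1\}^{12m}$$
is unbiased and pairwise independent. The quantity
$$f=(a+sa)^TC'(b+tb)+\frac{S(w)^2-2r}{r^2}$$
is a form in $\xi$. It equals $-2/r$ in the last three rows of the table, and also in the first row when $J\ne0$. Therefore $\Pr(f\ge0)\le\Pr(J=0)\le W_m^{-m/2}$. $\square$

**Proof of Theorem 2.** Lemma 5 gives the lower bounds, and Lemma 8 gives the upper bound in (5). Lemma 9 with $m=2\lfloor n/24\rfloor$ gives $p_2(n)\le n^{-(1/576-o(1))n^2}$, which proves (3).

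For the upper bound in (4) we use a law of the kind studied in [2, 12]. Let $t=\lfloor\sqrt{n-2}\rfloor$, $N=t^2+2$ and $q=2/(N^2-N+2)$. Note that $N\le n$ and $t\equiv N\pmod2$. Let $T$ be a symmetric random variable with $|T|=N$ with probability $q$ and $|T|=t$ otherwise. Choose $\xi\in\{-1,1\}^N$ uniformly subject to $S(\xi)=T$. Direct calculation gives $\mathbb ET^2=N$ and $\mathbb ET^4=3N^2-2N$, so $\xi$ is 4-wise independent by Lemma 6. The form $S(\xi)^2-N$ is non-negative with probability $q$. Since $N=n-O(\sqrt n)$, this proves (4). $\square$

In the argument of [3, 5], a lower bound $p$ on the probability produces the error bound
$$\rho=\Big(2\log\Big(\frac2p\sum_{k=1}^K\operatorname{rank}R_k\Big)\Big)^{1/2},$$
where the $R_k$ are the constraint matrices of the Approximate S-Lemma. By Theorem 1, no dimension-free probability bound can bring the factor $2/p$ below $10.89$. By Theorem 2, the best factor is $(1+o(1))n^2$ under 4-wise independence and $(2+o(1))n$ under 6-wise independence. These are limits on that argument, not lower bounds on the true level of conservatism.

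We have not determined $p^*$. The example of order 20 in the proof of Theorem 1 shows that it is strictly smaller than the limit $0.183578\ldots$ of the right side of (1).
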